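# How Accurate Must a Sketch Be for Second-Order Online Convex Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

*Kernel online Newton step* (KONS) attains $O(d_{\rm eff}\log T)$ regret on exp-concave losses by preconditioning with a matrix $A_t$, and online row sampling approximates $A_t$ within a factor $1\pm\varepsilon$. We ask how small $\varepsilon$ must be for this guarantee, taken alone, to preserve the regret. In batch optimization a constant is enough. Online, the answer depends on the *doubling number* $N=O(d_{\rm eff}\log T)$, which counts how often $A_t$ doubles in some direction. We introduce Blocked-KONS, which accepts any such sketch, stores three further vectors, and loses a factor $O(e^{15\varepsilon^2N})$ over the regret bound of exact KONS. We then show that the exponential is unavoidable. Once $\varepsilon^2N\gtrsim\log(1/\varepsilon)$, there are instances, in a suitable dimension $d$, on which every deterministic learner with $d^{5/4}$ bits of its own memory loses a factor $e^{\Omega(\varepsilon^2N)}$. This holds even if the sketches are diagonal and announced in advance. The critical accuracy is therefore $N^{-1/2}$, up to a factor $\sqrt{\log N}$.

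## 1. Introduction

In *online convex optimization* with linear predictions, a learner faces adversarial points and losses and competes with the best fixed predictor. When the losses are curved, logarithmic regret is possible, but the standard methods must maintain a large matrix. A natural remedy is to let a sketching algorithm maintain that matrix. We study what the learner needs from such an algorithm.

**Second-order methods.** Online Newton step (Hazan et al., 2007) preconditions each gradient with a regularized sum $A_t$ of gradient outer products and has regret $O(d\log T)$. Its kernel version, KONS (Calandriello et al., 2017a), replaces $d$ with the effective dimension $d_{\rm eff}$ and costs $O(t^2)$ in round $t$.

**Spectral sketches.** The usual guarantee of a sketch $P_t$ is $(1-\varepsilon)A_t\preceq P_t\preceq(1+\varepsilon)A_t$. Online row sampling provides it in finite dimension (Cohen et al., 2016), also against adaptive streams (Goranci et al., 2026). Its kernel version, KORS, needs $\tilde O(d_{\rm eff}/\varepsilon^2)$ points (Calandriello et al., 2017a). For batch Newton methods, a small constant $\varepsilon$ already gives a convergence rate independent of conditioning (Pilanci & Wainwright, 2017).

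**Approximate second-order methods.** To our knowledge, there is no online counterpart of this fact. Calandriello et al. (2017a) do not precondition with the KORS matrix. They use an unweighted subsample, which saves a factor $\gamma^2$ in time and loses $1/\gamma$ in regret, and they give an example suggesting that small reweighted dictionaries may be unable to yield logarithmic regret. Other analyses are tied to one particular approximation: Frequent Directions (Luo et al., 2016), Nyström embeddings with restarts (Calandriello et al., 2017b), or Nyström projections for the squared loss (Jézéquel et al., 2019; Li & Liao, 2023).

**Memory lower bounds.** Limited memory is known to be an obstacle in streaming regression (Dagan et al., 2019) and in convex optimization and feasibility (Marsden et al., 2022; Blanchard, 2024). These results do not cover a learner that receives an accurate preconditioner for free.

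**Contributions.** We determine what a spectral guarantee is worth online.

- Substituting the sketch into KONS can cost $\Omega(\varepsilon^2T)$ regret (Sect. 3).
- A new algorithm turns any $\varepsilon$-accurate sketch into a learner within a factor $O(e^{15\varepsilon^2N})$ of the KONS bound (Sect. 4). Accuracy $(d_{\rm eff}\log T)^{-1/2}$ is thus always sufficient.
- No deterministic learner with small memory improves on $e^{\Omega(\varepsilon^2N)}$ (Sect. 5). For such learners, no constant accuracy is sufficient.

## 2. Background

**Notation.** We write $A\preceq B$ when $B-A$ is positive semi-definite, $\|z\|_A^2=z^\top Az$, and $[n]=\{1,\dots,n\}$. The $l$-th entry of a vector $z$ is $[z]_l$.

**Kernels.** A point $x_t$ has a feature vector $\phi_t$ in a Hilbert space $\mathcal H$, with $\|\phi_t\|\le1$. The linear case is $\mathcal H=\mathbb R^d$.

**Kernelized online convex optimization.** In round $t\in[T]$, the learner sees $x_t$, predicts $\hat y_t\in[-C,C]$, and observes $\dot g_t=\ell_t'(\hat y_t)$. The gradient is $g_t=\dot g_t\phi_t$. The comparators are $\mathcal S=\{u:|\phi_t^\top u|\le C\text{ for all }t\}$, and the regret is
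$$R_T(u)=\sum_{t=1}^T\ell_t(\hat y_t)-\ell_t(\phi_t^\top u).$$

**Assumption 1.** $|\ell_t'(y)|\le L$ for $|y|\le C$.

**Assumption 2.** There is $\sigma>0$ such that, for $y,y'\in[-C,C]$,
$$\ell_t(y)\ge\ell_t(y')+\ell_t'(y')(y-y')+\tfrac\sigma2\big(\ell_t'(y')(y-y')\big)^2.$$

Lipschitz exp-concave losses satisfy both. Multiplying the losses by $\sigma$, we take $\sigma=1$. Then $c_t=|\dot g_t|$ satisfies
$$\ell_t(y)\ge\ell_t(\hat y_t)+\dot g_t(y-\hat y_t)+\tfrac12c_t^2(y-\hat y_t)^2\qquad(|y|\le C).\tag{1}$$
This is our default choice of $c_t$, but Thm. 1 allows any known $c_t\in[|\dot g_t|,L]$ satisfying Eq. 1.

For a regularization $\alpha\ge L^2$, define
$$A_t=\alpha I+\sum_{s\le t}c_s^2\phi_s\phi_s^\top,\qquad d_{\rm onl}=\sum_{t=1}^Tc_t^2\|\phi_t\|^2_{A_t^{-1}},\qquad\Gamma=\log\det(A_T/\alpha).$$
Note that $A_t\preceq2A_{t-1}$. With $d_{\rm eff}=\operatorname{Tr}(I-\alpha A_T^{-1})$, Calandriello et al. (2017a, Lem. 3 and Thm. 1) show that
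$$d_{\rm onl}\le\Gamma\le d_{\rm eff}\,(1+\log(1+T)),$$
and that exact KONS has $R_T(u)\le\alpha\|u\|^2+d_{\rm onl}$.

## 3. KONS with a Spectral Sketch

**Definition 1.** Self-adjoint operators $P_0,\dots,P_T$ form an *$\varepsilon$-accurate sketch* if $(1-\varepsilon)A_t\preceq P_t\preceq(1+\varepsilon)A_t$ for all $t$.

We assume $0<\varepsilon\le1/10$ throughout. The learner receives $P_t$ after observing $\dot g_t$. The sketch may be biased, non-monotone, or adversarial.

The obvious use of a sketch is to take the step $-\lambda P_t^{-1}g_t$ and project, where $\lambda=1$ and $P_t=A_t$ give KONS. This fails already on a single repeated point, the scenario in which Calandriello et al. (2017a, Sect. 6) examine their regret bound.

**Proposition 1.** *Let $1\le\lambda\le1/\varepsilon$ and $T=3n+1$ with $n\ge2/\varepsilon$. There are a one-dimensional instance with $\alpha=C=1$ and a non-decreasing $\varepsilon$-accurate sketch on which this method has $R_T(0)\ge\varepsilon^2T/1000$.*

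Logarithmic regret would require $\varepsilon^2=O(\log(T)/T)$, at which point the size guarantee of KORS is vacuous. We will see that, for a better algorithm, the relevant quantity is the number of substantial changes of $A_t$.

**Definition 2.** The *doubling number* $N$ is the least integer for which there are times $0=s_0<\dots<s_N=T$ with $A_{s_j}\preceq2A_{s_{j-1}}$ for all $j\in[N]$.

**Lemma 1.** $N\le1+3\Gamma$.

The doubling number can be much smaller than $\Gamma$. It is $O(\log T)$, in any dimension, when all directions grow at the same pace.

## 4. Blocked KONS

Alg. 1 divides time into *blocks*, and closes a block when the sketch has grown by a constant factor in some direction. Within a block, it runs gradient descent from a base point $v$ with a frozen preconditioner. Between blocks, it moves $v$ by one sketched Newton step.

> **Algorithm 1: Blocked-KONS**
>
> **Input:** range $C$, accuracy $\varepsilon$, sketch $(P_t)$
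>
> Initialize $v=G=q=0$, $\kappa=1$, $P=P_0$. For $t=1,\dots,T$:
>
> 1. Receive $x_t$. Set $w_t=v-17\kappa P^{-1}G$ and $\bar y_t=\phi_t^\top w_t$.
> 2. Predict $\hat y_t$, the point of $[-C,C]$ nearest to $\bar y_t$. Observe $\dot g_t$, $c_t$, $P_t$.
> 3. Set $\tilde g_t=g_t$ if $\dot g_t(\bar y_t-\hat y_t)\ge0$, and $\tilde g_t=0$ otherwise.
> 4. Update $G\leftarrow G+\tilde g_t$ and $q\leftarrow q+c_t^2(\phi_t^\top v-\hat y_t)\phi_t$.
> 5. If $P_t\not\preceq\frac52P$, close the block:
>    - set $v\leftarrow v-P_t^{-1}(q+\kappa G)$;
>    - set $\kappa\leftarrow(1+15\varepsilon^2)\kappa$, $P\leftarrow P_t$, and $G,q\leftarrow0$.

Several ingredients have precedents. Matrices are updated rarely by Abbasi-Yadkori et al. (2011) and Doikov et al. (2023), and Qiu et al. (2026) use blocking in a decentralized Newton method. The pair of slow and fast iterates recalls Lookahead (Zhang et al., 2019). Line 3 is the scalar case of the gradient correction of Cutkosky (2020).

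**Theorem 1.** *For any losses satisfying Asm. 1–2, any $\varepsilon$-accurate sketch, and any $u\in\mathcal S$, Alg. 1 satisfies*
$$R_T(u)\le\tfrac\alpha2\|u\|^2+67\,e^{15\varepsilon^2N}\,d_{\rm onl}.$$

The bound holds for every realized sequence, and the algorithm needs neither $N$ nor $T$.

**Proof sketch:** An inexact Newton step perturbs $\|v-u\|_{A_t}^2$ by about $\varepsilon$ times the product of the distance and the step length. We split this into $\varepsilon^2$ times the squared distance and a multiple of the squared step length. The growth of $\kappa$ absorbs the first part. The second is cancelled by two negative terms. One comes from $q$, which regresses $v$ on the learner's own predictions. The other comes from gradient descent inside the block, and it is exact because the preconditioner is frozen.

**Comparison to dictionary methods.** Thm. 1 lets us use the reweighted KORS dictionary without modification. For the squared loss we may take $c_t$ constant, so that the sketched matrix does not depend on the learner.

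**Corollary 1.** *Let $C=1$, $\ell_t(y)=(y-y_t)^2/8$ with $|y_t|\le1$, and $c_t=L=1/2$. Suppose that the points are chosen obliviously, while the labels may be adaptive, and that a bound $\bar\Gamma\ge\max\{\Gamma,1\}$ is known. Run KORS with $\varepsilon=1/(10\sqrt{\bar\Gamma})$. With probability $1-\delta$, the dictionary has $O(\bar\Gamma^2\log^2(T/\delta))$ points and Alg. 1 satisfies $R_T(u)\le\frac\alpha2\|u\|^2+123\,d_{\rm onl}$ for all $u\in\mathcal S$.*

A small dictionary that only inserts reweighted points is thus compatible with logarithmic regret. The difficulty identified by Calandriello et al. (2017a) lies in the Newton update. As in their algorithms, our predictor remains a kernel expansion over all past points, and only the second-order part is compressed.

## 5. Lower Bound

The factor $e^{15\varepsilon^2N}$ may look like an artifact of the analysis. To show that it is not, we must limit the learner's memory, since otherwise it could compute $A_t$ itself.

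An *$M$-bit learner* carries a state in $\{0,1\}^M$ between rounds. Its prediction is a Borel function of $t$, the state, and $\phi_t$. Its next state is a Borel function of these and $\dot g_t$. Computation is unrestricted.

**Theorem 2.** *There is an absolute constant $c$ with the following property. For every $\varepsilon\le1/10$ and every integer $n\ge c\,\varepsilon^{-2}\log(1/\varepsilon)$, there are a horizon $T=e^{\Theta(\varepsilon^2n)}$, a dimension $d=T^{\Theta(1)}$, and fixed diagonal matrices $P_0\preceq\dots\preceq P_T$ such that, for every deterministic $\lfloor d^{5/4}\rfloor$-bit learner, some instance with quadratic losses and $\alpha=C=L=\sigma=1$ satisfies:*

1. *$(P_t)$ is an $\varepsilon$-accurate sketch, and $N\le n$;*
2. *there is $u\in\mathcal S$ with $\alpha\|u\|^2+\Gamma\le T^{1/100}$ and $R_T(u)\ge T^{1/20}$.*

*In particular, $R_T(u)\ge e^{\Omega(\varepsilon^2n)}(\alpha\|u\|^2+\Gamma)$.*

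The sketches are fixed before the learner is chosen, so it has free access to all of them. On these instances, Alg. 1 needs only $O(d\log T)$ bits (App. C).

**Proof sketch:** A sketch says nothing about curvature smaller than $\varepsilon A_t$. The adversary therefore first inflates $A_t$ on a subspace while keeping the comparator's component $\theta$ in that subspace hidden. It then plays a hard problem within the tolerance of the sketch.

To inflate $A_t$, it presents equations $u_i=O_i\theta$ that tie fresh coordinates $u_i$ to $\theta$, and only later reveals $u_i$. A learner that remembered $O_i$ could solve for $\theta$. But $O_i$ is too large to store, and its contribution to the off-diagonal part of $A_t$ stays below the tolerance. Each such stage costs one doubling and multiplies the curvature on the hidden subspace by $1+\Theta(\varepsilon^2)$. After $n$ stages there is room for $e^{\Theta(\varepsilon^2n)}$ rounds during which the sketch does not change. Low regret in those rounds would contradict a lower bound of Blanchard (2024) for convex feasibility.

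## 6. Discussion

**The critical accuracy.** By Thm. 1, $\varepsilon=O(N^{-1/2})$ preserves the KONS bound up to a constant. By Thm. 2, a large enough multiple of $\sqrt{\log(N)/N}$ does not. This differs from the batch setting, where the residual can be recomputed from the data and each Newton step repairs the errors of earlier ones. An online learner cannot revisit past data, and its errors compound once per doubling.

**Diagonal preconditioning.** With a diagonal sketch, Alg. 1 takes $O(d)$ time and space per round. It thus has second-order regret at first-order cost whenever $A_t$ stays within a factor $1\pm O(N^{-1/2})$ of its diagonal. By Thm. 2, knowing that $A_t$ is always within one percent of a given diagonal matrix is not enough for any deterministic method with near-linear memory.

**Limitations and open problems.** Thm. 2 concerns the spectral guarantee alone. A particular sketch can carry more information, so it is not a lower bound on dictionary size. We do not prove it for randomized learners or for all subquadratic memory sizes, and a factor $\sqrt{\log N}$ remains in the threshold. Finally, our hard instances have $N\ll\Gamma$, so the best accuracy as a function of $\Gamma$ alone is open.

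## A. Preliminary results

A *Gaussian matrix* is an $m\times k$ matrix with independent $\mathcal N(0,1/m)$ entries.

**Proposition 2** (Vershynin, 2018, Thm. 4.6.1). *There is an absolute constant $c_0$ such that, if $m\ge c_0k/\varepsilon^2$, a Gaussian matrix $O$ satisfies $\|O^\top O-I\|\le\varepsilon/8$ with probability at least $1/2$.*

**Proposition 3** (Sauer, 1972). *If $U\subseteq\{\pm1\}^k$ and $|U|>\sum_{i<r}\binom ki$, then there are $r$ coordinates on which $U$ realizes every sign pattern. In particular, $|U|\ge2^{k/2}$ allows $r=\lceil k/10\rceil$.*

In the *feasibility problem* with accuracy $\delta$, an unknown convex subset $Q$ of the unit ball of $\mathbb R^h$ contains a ball of radius $\delta$. An algorithm queries points $x$ of the unit ball until $x\in Q$. Each failed query returns a vector $p$ with $p^\top(x'-x)<0$ for all $x'\in Q$. Only the memory carried between queries is counted.

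**Proposition 4** (Blanchard, 2024, Thm. 1). *Let $h$ be sufficiently large, $h^{-1/2}\ge\delta\ge e^{-h^{o(1)}}$, and $\mu\in[0,1]$. Any deterministic algorithm for this problem uses at least $h^{1+\mu}$ bits or makes at least*
$$h^{-0.01\mu}\,\delta^{-2\frac{1-\mu}{1+1.01\mu}+o(1)}$$
*queries.*

For $\mu=0.26$, the fraction $2(1-\mu)/(1+1.01\mu)$ exceeds $1.17$.

Both of our lower bounds use the following losses, with $C=1$. After a prediction $\hat y$, *playing slope $s$*, where $|s|\le1/10$, means choosing
$$\ell(y)=s(y-\hat y)+s^2(y-\hat y)^2.$$
Then $\dot g=s$. On $[-1,1]$ we have $\ell'(y)^2\le(1.4s)^2\le2s^2=\ell''$, so Asm. 1–2 hold with $L=\sigma=1$. Against a comparator predicting $y^*\in[-1,1]$, the regret of the round is
$$r-r^2,\qquad\text{where } r=s(\hat y-y^*)\in[-\tfrac15,\tfrac15].\tag{2}$$
This is at least $4r/5$ when $r\ge0$.

## B. Proofs for Section 3

**Proof of Prop. 1.** Let $\phi_t=1$ and $w_1=0$. The method predicts $w_t$, and $w_{t+1}$ is $w_t-\lambda\dot g_t/P_t$ clipped to $[-1,1]$.

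For $n$ rounds, play slope $\pm1/10$ with the sign of $w_t$, and let $P_t=A_t=1+t/100$. Since $P_t\le2P_{t-1}$, induction gives $|w_{t+1}|\le\lambda/(10P_t)$. Freeze the sketch at $a=P_n$. One more round, with slope $aw_{n+1}/\lambda$, returns the iterate to $0$. By Eq. 2, the regret so far is non-negative.

Let $s=\sqrt{\varepsilon a/(100n\lambda)}$ and $\Delta=n\lambda s/a$. Then $s\Delta=\varepsilon/100$, $\Delta^2\le\varepsilon\lambda\le1$, and $(1+\varepsilon)s\le1/10$. Play slope $-s$ for $n$ rounds with $P_t=a$, and then slope $(1+\varepsilon)s$ for $n$ rounds with $P_t=(1+\varepsilon)a$. The sketch is $\varepsilon$-accurate because, for $t\ge n$,
$$a\le A_t\le a+\tfrac1{100}+3ns^2\le(1+\varepsilon)a.$$
The iterate moves from $0$ to $\Delta$ and back in steps of $\Delta/n$. By Eq. 2, these rounds contribute at least
$$(1+\varepsilon)s\Delta\tfrac{n+1}2-s\Delta\tfrac{n-1}2-3ns^2\Delta^2\ge\varepsilon^2n\left(\tfrac1{200}-\tfrac3{10^4}\right)\ge\tfrac{\varepsilon^2T}{1000}.\qquad\square$$

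**Proof of Lem. 1.** Choose each $s_j$ as large as possible, obtaining $N'\ge N$ intervals. They are non-empty because $A_t\preceq2A_{t-1}$. For $0<j<N'$, maximality gives $A_{s_{j+1}}\not\preceq2A_{s_{j-1}}$. Hence $\log\det(A_t/\alpha)$ grows by at least $\log2$ between $s_{j-1}$ and $s_{j+1}$. Summing over $j$ gives $(N'-1)\log2\le2\Gamma$. $\square$

## C. Proofs for Section 4

**Proof of Thm. 1.** For the analysis, close the last block at time $T$ if it is still open. Let $\beta=15\varepsilon^2$.

**Step 1: Counting the blocks.** Consider a block $(t_0,t_1]$. If $A_{t_1}\preceq2A_{t_0}$, then $P_{t_1}\preceq\frac{2.2}{0.9}P_{t_0}\preceq\frac52P_{t_0}$. So whenever the test in line 5 closes a block, one of the times $s_1,\dots,s_{N-1}$ of Def. 2 lies strictly between $t_0$ and $t_1$. There are therefore at most $N$ blocks, and $1\le\kappa\le e^{\beta N}$ in each of them.

In every block $P_{t_1-1}\preceq\frac52P_{t_0}$, so
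$$A_{t_1}\preceq2A_{t_1-1}\preceq2\cdot\tfrac52\cdot\tfrac{1.1}{0.9}A_{t_0}\preceq7A_{t_0}.\tag{3}$$

**Step 2: Linearizing the losses.** Let $r_t=c_t(\hat y_t-\phi_t^\top u)$. We claim that
$$\ell_t(\hat y_t)-\ell_t(\phi_t^\top u)\le\tilde g_t^\top(w_t-u)-\tfrac12r_t^2.\tag{4}$$
By Eq. 1, it suffices to show $\dot g_t(\hat y_t-\phi_t^\top u)\le\tilde g_t^\top(w_t-u)$. This is immediate when $\dot g_t(\bar y_t-\hat y_t)\ge0$. Otherwise $\tilde g_t=0$, $\hat y_t=\pm C$, and $\dot g_t$ has the sign opposite to $\hat y_t$. The left side is then non-positive because $|\phi_t^\top u|\le C$.

**Step 3: The update between blocks.** Fix a block and write $A=A_{t_0}$, $A'=A_{t_1}$, $P=P_{t_0}$, $P'=P_{t_1}$. Let $v,\kappa$ be the values during the block, $G,q$ the sums at its end, and $v',\kappa'$ the updated values.

Let $X$ have rows $c_t\phi_t^\top$ for $t$ in the block. Let $r$ and $z$ have entries $r_t$ and $c_t(\phi_t^\top v-\hat y_t)$. With $\Delta=v-u$ and $b=q+\kappa G$, we have
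$$A'=A+X^\top X,\qquad q=X^\top z,\qquad X\Delta=r+z.$$
Since $\|X\Delta\|^2-2z^\top X\Delta=\|r\|^2-\|z\|^2$, the exact Newton step satisfies
$$\|\Delta-A'^{-1}b\|_{A'}^2=\|\Delta\|_A^2+\|r\|^2-\|z\|^2-2\kappa G^\top\Delta+\|b\|^2_{A'^{-1}}.$$

Accuracy of the sketch gives $\|(P'^{-1}-A'^{-1})b\|_{A'}\le\frac{\varepsilon}{1-\varepsilon}\|b\|_{A'^{-1}}$. We apply $\frac{\|x+y\|^2}{1+\beta}\le\|x\|^2+\frac{\|y\|^2}\beta$ and $\frac{\varepsilon^2}{(1-\varepsilon)^2\beta}\le\frac1{12}$ to obtain
$$\frac{\|v'-u\|_{A'}^2}{1+\beta}\le\|\Delta\|_A^2+\|r\|^2-\|z\|^2-2\kappa G^\top\Delta+\tfrac{13}{12}\|b\|_{A'^{-1}}^2.$$

By Eq. 3, $X^\top X\preceq\frac67A'$, so $\|q\|^2_{A'^{-1}}\le\frac67\|z\|^2$. Also $A'^{-1}\preceq1.1P^{-1}$. Hence
$$\tfrac{13}{12}\|b\|^2_{A'^{-1}}\le\tfrac{13}{12}\left(\tfrac{14}{13}\|q\|^2_{A'^{-1}}+14\kappa^2\|G\|^2_{A'^{-1}}\right)\le\|z\|^2+17\kappa^2\|G\|_{P^{-1}}^2.$$
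The terms $\|z\|^2$ cancel. Dividing by $2\kappa$, and using $\kappa\ge1$ and $\kappa'=(1+\beta)\kappa$, gives
$$G^\top(v-u)\le\frac{\|v-u\|_A^2}{2\kappa}-\frac{\|v'-u\|_{A'}^2}{2\kappa'}+\frac{\|r\|^2}2+\frac{17\kappa}2\|G\|^2_{P^{-1}}.\tag{5}$$

**Step 4: The updates inside a block.** We have $w_t-v=-17\kappa P^{-1}\sum_{t_0<s<t}\tilde g_s$. Expanding $\|G\|^2_{P^{-1}}$ gives
$$\sum_t\tilde g_t^\top(w_t-v)=\frac{17\kappa}2\Big(\sum_t\|\tilde g_t\|^2_{P^{-1}}-\|G\|_{P^{-1}}^2\Big).\tag{6}$$

We add Eqs. 5 and 6 and apply Eq. 4. The terms in $\|G\|^2_{P^{-1}}$ and $\|r\|^2$ cancel. The distance terms telescope over the blocks to at most $\frac\alpha2\|u\|^2$. Finally, Eq. 3 gives $P\succeq\frac{0.9}7A_t$ for $t$ in the block, and $|\dot g_t|\le c_t$. Therefore
$$\tfrac{17}2\kappa\|\tilde g_t\|^2_{P^{-1}}\le67\,e^{\beta N}c_t^2\|\phi_t\|^2_{A_t^{-1}},$$
and summing over $t$ proves the theorem. $\square$

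**Finite precision.** Let $\mathcal H=\mathbb R^d$, $\alpha=C=L=1$, $\|u\|\le T$, and $K=Te^{\beta N}$. Suppose each update of $v,G,q$ is rounded with error at most $\xi$. Then $G$ is the exact sum of vectors within $\xi$ of the $\tilde g_t$, and Eqs. 5–6 hold for arbitrary vectors in place of the $\tilde g_t$. The other roundings move each $v'$ by at most $3T\xi$. Summing Eq. 5 with $u=0$ bounds all iterates by $K^{O(1)}$. So $\xi=K^{-O(1)}$ changes the regret bound by at most $1$, and $O(d\log(dK))$ bits suffice, including the time index of $P$.

**Proof of Cor. 1.** Eq. 1 holds with equality, and the vectors $\phi_t/2$ do not depend on the coins of KORS. For such a sequence, Thm. 2 of Calandriello et al. (2017a) gives, with probability $1-\delta$, an $\varepsilon$-accurate sketch with $O(\varepsilon^{-2}d_{\rm eff}\log^2(T/\delta))$ points. We have $d_{\rm eff}\le\Gamma$ because $x/(1+x)\le\log(1+x)$. By Lem. 1, $15\varepsilon^2N\le0.6$, and $67e^{0.6}<123$. $\square$

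## D. Proofs for Section 5

We first show that if little is known about $O$, the value of $O\theta$ can be chosen to say little about $\theta$. Conditioning on a maximal dense restriction is modelled on the density-restoring arguments of communication complexity (Göös et al., 2017).

**Lemma 2.** *Let $1\le s<k$ and $0<\nu\le1$. Let $\mathcal F$ be a Borel set of $m\times k$ matrices of norm at most $\sqrt2$, with Gaussian probability at least $e^{-s^2}$. For every non-empty $U\subseteq\{\pm1\}^k$, there are $y\in\mathbb R^m$ and $U'\subseteq U$ such that*
$$|U'|\ge(14\sqrt k/\nu)^{-(s+1)}|U|,$$
*and each $\theta\in U'$ satisfies $\|O\theta-y\|\le\nu$ for some $O\in\mathcal F$.*

*Proof.* For a subspace $H\subseteq\mathbb R^k$ and a linear map $B:H\to\mathbb R^m$, let
$$\pi(H,B)=\Pr\big(B\Pi_H+O\Pi_{H^\perp}\in\mathcal F\big),$$
where $O$ is Gaussian and $\Pi$ denotes orthogonal projection. Call $(H,B)$ *heavy* if $\pi(H,B)\ge e^{-s^2+s\dim H}$. The pair with $H=\{0\}$ is heavy, and every heavy pair has $\dim H\le s$. Fix a heavy pair of maximal dimension.

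For a unit vector $z\perp H$, extend $B$ to $H+\mathbb Rz$ by sending $z$ to $\xi\sim\mathcal N(0,I/m)$. The value of $\pi$ at the extended pair has mean $\pi(H,B)$. By maximality, it is always below $e^s\pi(H,B)$. So it is positive with probability at least $e^{-s}$.

Write each $\theta\in U$ as $\theta_H+\varrho_\theta z_\theta$, with $\theta_H\in H$ and $z_\theta\perp H$ a unit vector. By averaging, a single $\xi$ gives a positive value for at least $e^{-s}|U|$ of the $\theta$. For each of these, some $O\in\mathcal F$ agrees with $B$ on $H$ and has $Oz_\theta=\xi$, so that
$$O\theta=B\theta_H+\varrho_\theta\xi.$$

In particular $\|B\|,\|\xi\|\le\sqrt2$, and the right side is a 2-Lipschitz linear function of $(\theta_H,\varrho_\theta)$. These pairs lie in a ball of radius $\sqrt k$ and dimension at most $s+1$. That ball is covered by at most $(5\sqrt k/\nu)^{s+1}$ balls of radius $\nu/2$. Take the most populated one, and let $y$ be the image of its center. The count follows from $5e<14$. $\square$

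**Proof of Thm. 2.** Set
$$\rho=(\varepsilon/32)^2,\qquad a_j=(1+\rho)^j,\qquad a=a_{n-1},\qquad T=\lceil a^{1.03}\rceil,$$
$$k=\lceil a^{0.01}\rceil,\qquad m=\lceil c_0k/\varepsilon^2\rceil,\qquad d=k+nm,\qquad M=\lfloor d^{5/4}\rfloor.$$
Below, $o(1)$ tends to zero as $c\to\infty$, uniformly in $\varepsilon$ and $n$, and we take $c$ large. Since $\log a=\Theta(\varepsilon^2n)=\Omega(c\log(1/\varepsilon))$, we have $a\to\infty$, and both $1/\varepsilon$ and $n$ are $a^{o(1)}$. Hence $d=k^{1+o(1)}$.

Write vectors of $\mathbb R^d$ as $z=(z_0,z_1,\dots,z_n)$, with $z_0\in\mathbb R^k$ and $z_i\in\mathbb R^m$. The instance depends on $m\times k$ matrices $O_i$ with $\|O_i^\top O_i-I\|\le\varepsilon/8$, on vectors $y_i\in\mathbb R^m$, and on $\theta\in\{\pm1\}^k$. These are chosen in Steps 3 and 4. The comparator is
$$u=(\theta,O_1\theta,\dots,O_n\theta).$$
For all such choices,
$$\|u\|^2+\Gamma\le k(1+2n)+d\log(1+T)=a^{0.01+o(1)}\le T^{1/100}.$$

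**Step 1: The first phase.** To *show* a vector $\psi$ with label $y$ and weight $\omega$, we play $\lceil400k\omega\rceil$ rounds with feature $\psi/(2\sqrt k)$. Each slope has the sign of $\hat y_t-y/(2\sqrt k)$, with ties counted as positive. The slopes have a common magnitude, at most $1/10$, chosen so that these rounds add exactly $\omega\psi\psi^\top$ to $A_t$.

For each $i\in[n]$ and $l\in[m]$, we use two vectors:

- the *linking* vector, defined by $\psi^\top z=[z_i-O_iz_0]_l$, with label $0$;
- the *revealing* vector, defined by $\psi^\top z=[z_i]_l$, with label $[y_i]_l$.

The resulting features have norm at most $1$, and $u$ predicts in $[-1,1]$ on them.

Let $W_i=\rho a_{i-1}$, so that $1+\sum_{i<j}W_i=a_{j-1}$. Define
$$\omega_i(0)=0,\qquad\omega_i(j)=W_i\min\{(3/2)^{j-i},1/\rho\}\quad(j\ge1).$$
The first phase has epochs $j=1,\dots,n$. In epoch $j$, for each $i$ in turn, we show a *group* of $m$ vectors, each with weight $\omega_i(j)-\omega_i(j-1)$. The group consists of the linking vectors of index $i$ if $j\le i$, and of its revealing vectors if $j>i$.

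This phase takes at most $n^2m+400km\,a_n/\rho=a^{1.02+o(1)}\le T/2$ rounds. The second phase will have at most $\varepsilon a\le T/2$ rounds, with features supported on the coordinates of $z_0$. Any remaining rounds have zero features and zero losses.

**Step 2: Bounding the accuracy and the doubling number.** Consider any moment of epoch $j$, including its two ends. Let $\omega_{il}\in[\omega_i(j-1),\omega_i(j)]$ be the total weight shown so far for the pair $(i,l)$, and let $\lambda_{il}$ be its linking part. Thus $\lambda_{il}=\omega_{il}$ for $i\ge j$, and $\lambda_{il}=W_i$ for $i<j$. The current matrix $A$ satisfies
$$z^\top Az=\|z_0\|^2+\sum_{i,l}\lambda_{il}[O_iz_0]_l^2+\sum_{i,l}(1+\omega_{il})[z_i]_l^2-2\sum_{i,l}\lambda_{il}[z_i]_l[O_iz_0]_l.\tag{7}$$
We define the sketch in the rounds of epoch $j$ by
$$z^\top Pz=a_{j-1}\|z_0\|^2+\sum_{i,l}(1+\omega_{il})[z_i]_l^2,\tag{8}$$
with $P_0=I$, and freeze it after the first phase. It is diagonal and non-decreasing, and it depends only on $\varepsilon$, $n$ and $t$.

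Summing geometric series gives
$$\sum_{i\ge j}\omega_i(j)\le4\rho a_{j-1},\qquad\sum_{i<j}\frac{W_i^2}{\omega_i(j-1)}\le\sum_{i<j}W_i\Big((\tfrac23)^{j-1-i}+\rho\Big)\le4\rho a_{j-1}.$$
By the first bound and the near-isometry of the $O_i$, the first two terms of Eq. 7 sum to $a_{j-1}\|z_0\|^2$ up to a relative error $\varepsilon/8+8\rho$. By both bounds and $\|O_i\|^2\le2$,
$$\sum_{i,l}\frac{\lambda_{il}^2}{1+\omega_{il}}[O_iz_0]_l^2\le16\rho\,a_{j-1}\|z_0\|^2.$$
By Cauchy–Schwarz, the last term of Eq. 7 therefore has magnitude at most $4\sqrt\rho\,z^\top Pz=\frac\varepsilon8z^\top Pz$. The second phase adds at most $\frac{\varepsilon a}{100}\|z_0\|^2$ to $z^\top Az$. Altogether,
$$(1-\varepsilon/3)P\preceq A\preceq(1+\varepsilon/3)P$$
at all times, so the sketch is $\varepsilon$-accurate.

Between the two ends of an epoch, Eq. 8 grows by a factor of at most $3/2$. For the first epoch this uses $\omega_i(1)\le\rho$. So $A$ grows by a factor of at most $\frac32\cdot\frac{1+\varepsilon/3}{1-\varepsilon/3}<2$. This remains true if all later rounds are counted in epoch $n$. Hence $N\le n$.

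**Step 3: Hiding the comparator.** Fix an $M$-bit learner. We maintain Borel sets $\mathcal F_1,\dots,\mathcal F_n$ such that the learner's state after each group is the same for all $(O_1,\dots,O_n)\in\prod_i\mathcal F_i$. We also maintain a set $U$ of candidates for $\theta$. Initially each $\mathcal F_i$ is the set in Prop. 2, and $U=\{\pm1\}^k$.

The state after a linking group of index $i$ is a function of $O_i$ alone, because the state before it is fixed. We restrict $\mathcal F_i$ to the most probable value of this function, which keeps at least a fraction $2^{-M}$ of its probability. A revealing group depends only on $y_i$, which will already have been fixed, and needs no restriction.

At the end of epoch $j$, the set $\mathcal F_j$ is final. Its probability is at least $e^{-s^2}$, where
$$s=\sqrt{nM+1}=k^{5/8+o(1)}.$$
We apply Lem. 2 with $\nu=1/(4T)$, set $y_j=y$, and replace $U$ by $U'$.

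The $n$ applications reduce $\log|U|$ by at most $n(s+1)\log(14\sqrt k/\nu)=k^{5/8+o(1)}$. So at the end $|U|\ge2^{k/2}$. For every $\theta\in U$, we can choose $O_i\in\mathcal F_i$ with $\|O_i\theta-y_i\|\le\nu$ for all $i$. *All of these choices leave the learner in the same state at the end of the first phase.*

For the corresponding comparator, Eq. 2 has $r\ge0$ in linking rounds and $r\ge-\nu$ in revealing rounds. The regret of the first phase is therefore at least $-2\nu T=-1/2$.

**Step 4: The second phase.** Let
$$\delta=T^{-1/3},\qquad J=\lceil\log_2(4\sqrt k/\delta)\rceil,\qquad h=\lfloor k/(10J)\rfloor.$$
By Prop. 3, $U$ realizes all sign patterns on some $hJ$ coordinates, which we index by $[h]\times[J]$. Define $E:\mathbb R^k\to\mathbb R^h$ by $[E\theta]_i=\sum_{l=1}^J2^{-l}\theta_{(i,l)}$. Then $\|E\|\le1$, and every point of the unit ball of $\mathbb R^h$ is within $\delta/4$ of $E\theta$ for some $\theta\in U$.

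We now turn the learner into a feasibility algorithm. Let $\mathcal G$ be the set of points of the unit ball whose coordinates are multiples of $\delta/(8\sqrt h)$. The algorithm starts the learner in the state found in Step 3 and keeps a vector $\Sigma\in\mathbb R^h$, initially zero. Let $x$ be the projection of $\Sigma$ onto the unit ball. For $p\in\mathcal G$, let $f(p)$ be the prediction that the learner would currently make on the feature $(E^\top p,0,\dots,0)$. The algorithm repeats the following.

- *Correction.* If some $p\in\mathcal G$ has $|f(p)-p^\top x|>\delta/4$, take the first such $p$. Play its feature with slope $s=\pm\delta/40$, signed as $f(p)-p^\top x$, and add $sp$ to $\Sigma$.
- *Query.* Otherwise query $x$, and stop if $x\in Q$. If not, normalize the reply and round its coordinates toward zero to obtain $p\in\mathcal G$. Play its feature with slope $1/10$.

This algorithm is deterministic and does not use $\theta$. It stores the learner's state, the round number and $\Sigma$, which takes $M+O(h\log T)<h^{1.26}$ bits.

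Fix any feasibility instance with accuracy $\delta$. Choose $\theta\in U$ such that $x^\circ=E\theta$ is within $\delta/4$ of the center of a ball of radius $\delta$ in $Q$, and choose the $O_i$ as in Step 3. The simulated rounds are a valid continuation of the first phase for these choices. In them, $u$ predicts $p^\top x^\circ\in[-1,1]$.

**Step 5: Bounding the regret.** In a failed query, the normalized reply $\bar p$ satisfies $\bar p^\top(x-x^\circ)\ge3\delta/4$. Rounding moves $\bar p$ by at most $\delta/8$, and $\|x-x^\circ\|\le2$. Since no correction was available, $f(p)-p^\top x^\circ\ge\delta/4$. By Eq. 2, the round has regret at least $\delta/50$.

For the corrections we use the standard analysis of dual averaging. The function $\Psi(\Sigma)=\max_{\|x'\|\le1}(\Sigma^\top x'-\frac12\|x'\|^2)$ is 1-smooth, vanishes at $0$, and has gradient $x$. Summing over the corrections,
$$\Sigma^\top x^\circ-\tfrac12\le\Psi(\Sigma)\le\sum\big(sp^\top x+\tfrac12s^2\big).$$
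Each correction has $r=s(f(p)-p^\top x)+sp^\top(x-x^\circ)$ and $r^2\le4s^2$. So $n_c$ corrections have total regret at least
$$n_c\delta^2\left(\tfrac1{160}-\tfrac1{3200}-\tfrac1{400}\right)-\tfrac12\ge\frac{n_c\delta^2}{300}-\frac12.$$

Stop the simulation after $n_q$ failed queries and $n_c$ corrections, where $n_q+n_c\le\varepsilon a$, and pad with zero losses. By Step 2, the resulting instance satisfies claim 1. Moreover $u\in\mathcal S$, and
$$R_T(u)\ge\frac{n_q\delta}{50}+\frac{n_c\delta^2}{300}-1.\tag{9}$$

Suppose that every such instance had $R_T(u)<T^{1/20}=\delta^{-0.15}$. Eq. 9 would give
$$n_q+n_c\le300(T^{1/20}+1)\delta^{-2}\le a^{3/4}<\lfloor\varepsilon a\rfloor.$$
The simulation could then never use up its $\lfloor\varepsilon a\rfloor$ rounds, so it would always stop at a point of $Q$. By Eq. 9 again, it would make $O(\delta^{-1.15})$ queries.

However, $\delta=h^{-\Theta(1)}$ and $\delta\le1/h$. Prop. 4 with $\mu=0.26$ then requires at least $\delta^{-1.16}$ queries once $c$ is large. This contradiction proves claim 2. $\square$
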